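\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Sharp Law for Frequency Relapse in Linear Approximation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how often gradient descent can lose a Fourier component that it has already learned. For least-squares training in a finite linear class, we count a relapse whenever the relative error at a frequency climbs from at most $\eps$ back to at least $\eps'$. If the Gram eigenvalues occupy $m$ dyadic scales, the largest possible energy-weighted mean number of relapses is $(2/\pi^2+o(1))(\log m)^2/(\eps'-\eps)^2$, uniformly over Gram spectra. The worst case therefore grows like $(\log n)^2$ in the dimension $n$ and like $(\log\log\kappa)^2$ in the condition number $\kappa$. It can occur at all frequencies of a target in the same run, even for small perturbations of a weighted Fourier basis. In contrast, the mean is bounded independently of $n$ for ReLU bases with uniform knots, and a similar bound holds in expectation for Gaussian targets. The proof also identifies the asymptotically best constant in the variational Rademacher--Menshov inequality.
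\end{abstract}

\section{Introduction}\label{sec:intro}
The frequency principle describes an order of learning: gradient-based training tends to fit the slowly varying part of a target first and its oscillatory part later \cite{rahaman,xu}. Such an order is easy to interpret if a component stays fitted once it has been fitted. This can fail even for a linear model with a decreasing loss, because training moves error between frequencies. Wang and Gu \cite{wanggu} point out that a Fourier error may drop below a threshold and then return above it, and they define the learning time of a component through its last crossing. This raises the question of how many times the frequencies of a target can be learned and lost in one run.

One line of work studies the spectrum of the training operator. Residuals decay monotonically along its eigenfunctions, at rates that have been related to frequency for kernels on spheres \cite{basri,cao} and for ReLU dictionaries \cite{hong,dolean}. For general bases, Wang and Gu \cite{wanggu} bound the learning time of a single-frequency target through its local spectral measure, and they give conditions that order two components of one target. These results do not count crossings. The best general count that we can extract from the optimization literature comes from Gupta, Balakrishnan and Ramdas \cite{gupta}. They show that the relative path length of gradient descent on a quadratic of dimension $n$ and condition number $\kappa$ is $O(\min\{\sqrt n,\sqrt{\log\kappa}\})$, and a bound of this order for the mean number of relapses follows. An analogous count for individual training examples was studied empirically by Toneva et al.\ \cite{toneva}.

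A second line of work concerns orthogonal series. The theorem of Rademacher \cite{rademacher} and Menshov \cite{menshov} bounds the maximal partial sum of $m$ orthogonal functions with a loss of order $\log m$, and Menshov showed that the loss is necessary. The best constant is tied to the norm of triangular truncation \cite{bennett}, which is $(1/\pi+o(1))\log m$ \cite{angelos}. For summation methods that only resolve dyadic scales, the loss becomes an iterated logarithm \cite{alexits}. Lewko and Lewko \cite{lewko} extended the $O(\log m)$ bound to the square variation of the partial sums, where the dyadic argument gives the constant $\sqrt2\log_2m+O(1)$ \cite{mirek}. An exact count of relapses needs the best constant for the square variation, which to our knowledge has not been determined. It also needs extremal systems that oscillate between two prescribed levels.

In this paper, we answer the question for the learner
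\begin{equation}\label{eq:learner}
h_{c}(x)=\sum_{s=1}^nc_s\phi_s(x),\qquad x\in\Omega=[0,1]^d,\quad c\in\C^n,
\end{equation}
with fixed, linearly independent $\phi_s\in L^2(\Omega)$. Fix $0<\eps<\eps'\le1$ and put $\delta=\eps'-\eps$. A frequency \emph{relapses} when its relative error passes from at most $\eps$ to at least $\eps'$. Let $\Nbar$ be the number of relapses averaged over frequencies, each weighted by its energy in the represented part of the target. Let $m$ be the number of dyadic scales occupied by the Gram eigenvalues.

We obtain three results. First, for every prescribed Gram spectrum, the supremum over bases and targets satisfies
\begin{equation}\label{eq:law}
\sup\Nbar=\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)\frac{(\log m)^2}{\delta^2},\qquad m\to\infty .
\end{equation}
Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound with a target whose nonzero Fourier coefficients are equal, and every frequency of this target relapses that often. As a by-product, the best constant in the variational Rademacher--Menshov inequality is $(2/\pi+o(1))\log m$.

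Second, we identify situations in which relapses are rare. Theorem~\ref{thm:width} replaces $m$ by the number of scales across which the basis mixes frequencies, with the same leading constant. This number is bounded for ReLU bases with uniform knots. Theorem~\ref{thm:gauss} removes the logarithm for Gaussian targets in every class.

Third, we show that relapses can be almost invisible in single-frequency runs. A weighted Fourier basis has no relapses. Corollary~\ref{cor:fourier} shows that moving each of its functions by a relative distance $n^{-1/2+\theta}$, for any fixed $\theta>0$, can produce the maximal number in \eqref{eq:law} without changing the span or the Gram matrix. The exponent $1/2$ is optimal. Table~\ref{tab:comparison} places these results beside the closest earlier ones.

\begin{table}[htbp]
\centering\footnotesize
\caption{Results related to the oscillation of errors during training.}\label{tab:comparison}
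\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{.18\textwidth}p{.24\textwidth}p{.29\textwidth}p{.19\textwidth}@{}}
\hline
Work & Setting & Conclusion & Main tools\tabularnewline
\hline
\raggedright Wang and Gu \cite{wanggu} & \raggedright Linear classes; one or two frequencies per run & \raggedright Learning-time bounds; conditions for learning order & \raggedright Local spectral measures\tabularnewline
\raggedright Gupta et al.\ \cite{gupta} & \raggedright Gradient descent on quadratics & \raggedright Path length, which implies $\Nbar=O(\min\{\sqrt n,\sqrt{\log\kappa}\})$ & \raggedright Spectral decomposition\tabularnewline
\raggedright Lewko and Lewko \cite{lewko} & \raggedright Sums of $m$ orthogonal functions & \raggedright Square variation $O(\log m)$ & \raggedright Dyadic decomposition\tabularnewline
\hline
\raggedright This work & \raggedright Linear classes; any Gram spectrum; any number of frequencies & \raggedright Worst-case $\Nbar$ of order $(\log n)^2$ or $(\log\log\kappa)^2$, with the exact constant & \raggedright Half-derivative factorization; peaks on two scales\tabularnewline
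\hline
\end{tabular}
\end{table}

The remainder has four sections. Section~\ref{sec:prelim} defines the relapse count and compares training with an orthogonal series. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs classes that attain them. Each of these two sections ends with examples, which are treated analytically. Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{Notation and preliminary estimates}\label{sec:prelim}
We first recall the training dynamics in the setting of \cite{wanggu}. We then bound relapses by the variation of the Fourier errors and reduce this variation to a sum over spectral scales. Logarithms are natural unless a base is shown.

\subsection{Training dynamics and relapse counts}
Fix $\vartheta\in\R^d$ and let $\Lambda=2\pi(\Z^d+\vartheta)$. The modes $\chi_k(x)=\ee^{\ii k\cdot x}$, $k\in\Lambda$, are an orthonormal basis of $L^2(\Omega)$, and we write $u_k=\ip{u}{\chi_k}$. Let $V$ be the span of $\phi_1,\dots,\phi_n$, and define the training operator by $\cS u=\sum_s\ip{u}{\phi_s}\phi_s$. Its nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are those of the Gram matrix, and $\kappa=\lambda_1/\lambda_n$. Corresponding eigenfunctions $q_1,\dots,q_n$ form an orthonormal basis of $V$. As in \cite{wanggu}, the capacity at $k$ is $\ell_k=\sum_j|(q_j)_k|^2$. If $\ell_k>0$, the local spectral measure gives $\lambda_j$ the weight $\varpi_j(k)=|(q_j)_k|^2/\ell_k$.

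Gradient descent on $\frac12\norm{h_c-f}^2$ produces the learners $h^{(t+1)}=h^{(t)}+\eta\cS(f-h^{(t)})$. We assume throughout that
\[
h^{(0)}=0,\qquad 0<\eta\le1/\lambda_1,\qquad g:=P_Vf\ne0,
\]
where $P_V$ is the orthogonal projection onto $V$. The difference from the attainable limit is
\begin{equation}\label{eq:residual}
r^{(t)}=g-h^{(t)}=\sum_{j=1}^n(1-\eta\lambda_j)^t\ip{g}{q_j}q_j .
\end{equation}
For $g_k\neq0$, the relative error used in \cite[Section 4.2]{wanggu} is $R_k(t)=|r^{(t)}_k|/|g_k|$. Let $N(k)$ be the largest $N\ge0$ for which there are iterations
\begin{equation}\label{eq:relapse}
s_1<t_1<\dots<s_N<t_N\qquad\text{with}\qquad R_k(s_i)\le\eps,\quad R_k(t_i)\ge\eps'.
\end{equation}
This number is finite because $r^{(t)}\to0$. Set $N(k)=0$ if $g_k=0$, and define
\begin{equation}\label{eq:mean}
\Nbar=\frac{1}{\norm{g}^2}\sum_{k\in\Lambda}|g_k|^2N(k).
\end{equation}
When the nonzero coefficients of $g$ have equal modulus, $\Nbar$ is the ordinary average over the frequencies of $g$. In general, the frequencies with at least $N$ relapses carry at most a fraction $\Nbar/N$ of the energy.

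\subsection{Variation of the Fourier errors}
The square variation of a complex sequence $(x^{(t)})$ is the seminorm
\[
\cV(x)=\sup_{t_0<t_1<\dots<t_l}\Bigl(\sum_{i=1}^{l}|x^{(t_i)}-x^{(t_{i-1})}|^2\Bigr)^{1/2}.
\]
We write $r_k$ for the sequence $(r_k^{(t)})_{t\ge0}$, and likewise for other sequences of functions.

\begin{lemma}\label{lem:jumps}
Let $B:\C^n\to\ell^2(\Lambda)$ be the matrix with entries $B_{kj}=|(q_j)_k|$. Then
\begin{equation}\label{eq:jumps}
2\delta^2\,\Nbar\,\norm{g}^2\le\sum_{k\in\Lambda}\cV(r_k)^2,\qquad 2\delta\,\Nbar\le\norm{B}\le\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Append to \eqref{eq:relapse} a later iteration at which $R_k\le\eps$. This exhibits $2N(k)$ successive increments of $r_k$, each of modulus at least $\delta|g_k|$. Summing their squares gives the first inequality. Each factor $(1-\eta\lambda_j)^t$ decreases from one to zero, so summing their moduli gives
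\[
2\delta|g_k|N(k)\le\sum_{t\ge0}|r_k^{(t+1)}-r_k^{(t)}|\le\sum_jB_{kj}|\ip{g}{q_j}|.
\]
Multiplying by $|g_k|$ and summing over $k$ yields $2\delta\Nbar\le\norm B$. Finally, $B$ has $n$ columns of norm one.
\end{proof}

The last display also gives $2\delta\Nbar\norm g\le\sum_t\norm{r^{(t+1)}-r^{(t)}}$, which is the connection with path length mentioned in Section~\ref{sec:intro}.

\subsection{Dyadic scales of the Gram spectrum}
The \emph{scale} of $\lambda_j$ is the integer $\lfloor\log_2(\lambda_1/\lambda_j)\rfloor$. For $a\in\Z$, let $\Delta_a$ be the orthogonal projection onto the span of the $q_j$ of scale $a$. The number $m$ of nonzero projections $\Delta_a$ satisfies
\begin{equation}\label{eq:m}
m\le\min\{n,\,1+\log_2\kappa\}.
\end{equation}
The next lemma says that gradient descent removes the scales one after another, up to an error of bounded square variation. Its proof uses the standard splitting into long and short variations; see \cite{bourgain,jones}.

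\begin{lemma}\label{lem:transfer}
Define $a(t)=\lfloor\log_2(1+\eta\lambda_1t)\rfloor$, $z^{(a)}=\sum_{b\ge a}\Delta_bg$, and $y^{(t)}=r^{(t)}-z^{(a(t))}$. Then
\[
\sum_{k\in\Lambda}\cV(y_k)^2\le81\norm g^2 .
\]
\end{lemma}

\begin{proof}
Put $\alpha=\eta\lambda_1\le1$. For $a\ge0$, the set $I_a=\{t:a(t)=a\}$ is a nonempty block of at most $2^a/\alpha+1$ consecutive integers. Its first element $t_a$ satisfies $2^a-1\le\alpha t_a\le2^a$. Let
\[
W_a(k)=|y_k^{(t_a)}|+\sum_{t,\,t+1\in I_a}|r_k^{(t+1)}-r_k^{(t)}|.
\]
This number bounds both the modulus and the total variation of $y_k$ on $I_a$. Consider an increasing sequence of iterations. The squared increments inside $I_a$ add up to at most $W_a(k)^2$. An increment from $I_a$ to another block $I_b$ has square at most $2W_a(k)^2+2W_b(k)^2$, and each block is entered and left at most once. Hence
\begin{equation}\label{eq:five}
\cV(y_k)^2\le5\sum_{a\ge0}W_a(k)^2 .
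\end{equation}

We have $r^{(t+1)}-r^{(t)}=-\eta\cS r^{(t)}$, and the norm of this function is nonincreasing in $t$. Minkowski's inequality therefore gives
\[
\norm{W_a}_{\ell^2(\Lambda)}\le\norm{y^{(t_a)}}+2^a\lambda_1^{-1}\norm{\cS r^{(t_a)}} .
\]
Fix $j$, and let $s=2^a\lambda_j/\lambda_1$ and $\psi(s)=s\ee^{1-s}$. The bounds on $t_a$ imply
\[
1-s\le(1-\eta\lambda_j)^{t_a}\le\ee^{1-s}.
\]
Moreover, $\lambda_j$ has scale at least $a$ exactly when $s\le1$. Thus the coefficients of $q_j$ in $y^{(t_a)}$ and in $2^a\lambda_1^{-1}\cS r^{(t_a)}$ both have modulus at most $\psi(s)|\ip{g}{q_j}|$, and
\[
\norm{W_a}_{\ell^2(\Lambda)}^2\le4\sum_j\psi(2^a\lambda_j/\lambda_1)^2|\ip{g}{q_j}|^2 .
\]
Since $\psi$ increases to its maximum $1$ and then decreases, for every $x>0$,
\[
\sum_{a\in\Z}\psi(2^ax)^2\le1+\frac1{\log2}\int_0^\infty\psi(s)^2\,\frac{\dd s}{s}=1+\frac{\ee^2}{4\log2}<4 .
\]
Together with \eqref{eq:five}, this proves the lemma.
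\end{proof}

\section{Upper bounds on relapse counts}\label{sec:upper}
By Lemma~\ref{lem:transfer}, it remains to control the variation of an orthogonal series with $m$ terms. We do this first for arbitrary classes and targets, and then under assumptions on the basis or on the target.

\subsection{General classes}
The following proposition is the variational Rademacher--Menshov inequality of \cite{lewko} with its optimal leading constant. The proof places half a derivative on each side of a pairing. Such square-root factorizations are known to be asymptotically optimal for single partial sums \cite{bennett,fichtenberger}; here we apply one to all step functions at once.

\begin{proposition}\label{prop:rm}
Let $v_1,\dots,v_m\in\ell^2(\Lambda)$ be orthogonal, and let $S^{(p)}=v_1+\dots+v_p$ for $0\le p\le m$. Then
\begin{equation}\label{eq:rm}
\Bigl(\sum_{k\in\Lambda}\cV(S_k)^2\Bigr)^{1/2}\le\frac2\pi(\log m+3)\Bigl(\sum_{a=1}^m\norm{v_a}^2\Bigr)^{1/2}.
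\end{equation}
\end{proposition}

\begin{proof}
Let $A$ be the convolution operator on $\ell^2(\Z)$ with symbol $2|\sin(\theta/2)|+1/m$. It is positive and invertible. The Fourier series of $|\sin(\theta/2)|$ can be written as
\[
2|\sin(\theta/2)|=\sum_{j\ge1}\beta_j|1-\ee^{\ii j\theta}|^2,\qquad\beta_j=\frac{4}{\pi(4j^2-1)},
\]
so that
\[
\ip{Au}{u}=\sum_{a<b}\beta_{b-a}|u_a-u_b|^2+\frac{\norm u^2}{m}.
\]
Since $\sum_{j\ge p}\beta_j=2/(\pi(2p-1))$, every interval $I\subset\{1,\dots,m\}$ satisfies
\[
\sum_{a\in I}\sum_{b\in\Z\setminus I}\beta_{|b-a|}=\frac4\pi\sum_{p=1}^{|I|}\frac1{2p-1}\le\frac2\pi(\log m+2).
\]
Let $u=\sum_ic_i\mathbf 1_{I_i}$, where the $I_i\subset\{1,\dots,m\}$ are disjoint intervals and $\sum_i|c_i|^2\le1$. Pairs $a,b$ in the same $I_i$ contribute nothing to $\ip{Au}{u}$. For the other pairs we use $|u_a-u_b|^2\le2|u_a|^2+2|u_b|^2$. Since $\norm u^2\le m$, we obtain
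\begin{equation}\label{eq:step}
\ip{Au}{u}\le\frac4\pi(\log m+2)+1\le\frac4\pi(\log m+3).
\end{equation}

Let $x(k)=(v_a(k))_{a=1}^m$, extended by zero to $\Z$. By duality in $\ell^2$, $\cV(S_k)$ is the supremum of $|\ip{x(k)}{u}|$ over the step functions $u$ above. The Cauchy--Schwarz inequality and \eqref{eq:step} give
\[
\cV(S_k)^2\le\frac4\pi(\log m+3)\,\ip{A^{-1}x(k)}{x(k)} .
\]
When we sum over $k$, orthogonality removes the off-diagonal entries of $A^{-1}$ and leaves $(A^{-1})_{00}\sum_a\norm{v_a}^2$. Splitting the following integral at $\theta=1/m$ gives
\[
(A^{-1})_{00}=\frac1\pi\int_0^\pi\frac{\dd\theta}{2\sin(\theta/2)+1/m}\le\frac1\pi\Bigl(1+\log\cot\frac1{4m}\Bigr)\le\frac1\pi(\log m+3),
\]
which proves \eqref{eq:rm}.
\end{proof}

The same proof works in $L^2$ of any measure space.

\begin{theorem}\label{thm:upper}
For every basis and every target,
\begin{equation}\label{eq:upper}
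\Bigl(\sum_{k\in\Lambda}\cV(r_k)^2\Bigr)^{1/2}\le\frac2\pi(\log m+18)\norm g,
\qquad
\Nbar\le\frac{2(\log m+18)^2}{\pi^2\delta^2}.
\end{equation}
\end{theorem}

\begin{proof}
The functions $g-z^{(a)}$ are the partial sums of the orthogonal series $\sum_b\Delta_bg$, which has at most $m$ nonzero terms. Also $\cV(r_k)\le\cV(z_k)+\cV(y_k)$. Proposition~\ref{prop:rm} and Lemma~\ref{lem:transfer} therefore give the first inequality, because $3+9\pi/2<18$. The second follows from \eqref{eq:jumps}.
\end{proof}

The theorem also controls the learning times $T_\eps(\chi_k;f)=\min\{t:R_k(s)\le\eps\text{ for all }s\ge t\}$ of \cite{wanggu} for any number of components. If $T_\eps(\chi_k;f)>t$, the square variation of $r_k$ from time $t$ onward exceeds $\eps|g_k|$. Applying \eqref{eq:upper} to the target $r^{(t)}$ gives
\[
\sum_{k:\,T_\eps(\chi_k;f)>t}|g_k|^2\le\frac{4(\log m+18)^2}{\pi^2\eps^2}\,\norm{r^{(t)}}^2 .
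\]

\subsection{Classes with limited frequency mixing}
A basis of scaled Fourier modes has no relapses, however many scales it occupies. We now give a bound that takes this into account. Given a map $\tau:\Lambda\to\Z$ that assigns a scale to each frequency, let $F_b$ be the orthogonal projection onto the modes with $\tau(k)=b$, and put
\[
\omega_i=\sup_{a\in\Z}\norm{F_{a+i}\Delta_a},\qquad i\in\Z .
\]
The \emph{mixing width} of the basis is the least integer $w\ge3$ such that $\sum_{|i|>w}\omega_i\le1$ for some $\tau$. The choice $\tau=0$ shows that $w\le\max\{3,\log_2\kappa\}$.

\begin{theorem}\label{thm:width}
If the basis has mixing width $w$, then for every target,
\[
\Nbar\le\frac{2(\log w+\log\log w+26)^2}{\pi^2\delta^2}.
\]
\end{theorem}

\begin{proof}
Fix $\tau$ as in the definition of $w$, and let $E(k)=\sum_{|i|>w}|(\Delta_{\tau(k)-i}\,g)_k|$. For each $i$,
\[
\sum_k|(\Delta_{\tau(k)-i}\,g)_k|^2=\sum_a\norm{F_{a+i}\Delta_ag}^2\le\omega_i^2\norm g^2 .
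\]
Hence $\norm E_{\ell^2(\Lambda)}\le\norm g$.

Put $W=w\lceil\log w\rceil$. Partition $\Z$ into intervals $I$ of $W$ integers, and let $I^+$ be $I$ enlarged by $w$ integers on each side. Averaging over the $W$ translates of the partition shows that one of them satisfies
\[
\sum_I\sum_{a\in I^+}\norm{\Delta_ag}^2\le(1+2w/W)\norm g^2 .
\]
If $\tau(k)\in I$, the terms $(\Delta_ag)_k$ with $a\notin I^+$ contribute at most $E(k)$ to $\cV(z_k)$. We apply Proposition~\ref{prop:rm} to $(\Delta_ag)_{a\in I^+}$ for each $I$, add the squares, and use Lemma~\ref{lem:transfer}. This gives
\[
\Bigl(\sum_k\cV(r_k)^2\Bigr)^{1/2}\le\Bigl(\frac2\pi\sqrt{1+2w/W}\,\bigl(\log(W+2w)+3\bigr)+10\Bigr)\norm g .
\]
For $w\ge3$, we have $\sqrt{1+2w/W}\le1+1/\log w$ and $W+2w\le4w\log w$. It follows that
\[
\sqrt{1+2w/W}\,\bigl(\log(W+2w)+3\bigr)\le\log w+\log\log w+10 .
\]
Since $10+5\pi<26$, the claim follows from \eqref{eq:jumps}.
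\end{proof}

\subsection{Gaussian targets}
The logarithm can also be removed by randomizing the target. The next theorem covers white noise projected onto $V$, and also targets of the form \eqref{eq:learner} with independent standard complex Gaussian coefficients. It rests on the classical stopping argument for the jumps of a martingale \cite{lepingle,jones}.

\begin{theorem}\label{thm:gauss}
Let $g=\sum_j\xi_jq_j$, where the $\xi_j$ are independent, centered, circularly symmetric complex Gaussian variables with arbitrary positive variances. Then for every basis,
\[
\E\bigl[\norm g^2\,\Nbar\bigr]\le340\,\delta^{-2}\,\E\norm g^2 .
\]
\end{theorem}

\begin{proof}
Fix $k$ with $\ell_k>0$. The numbers $\theta_a=\E|z_k^{(a)}|^2/\E|g_k|^2$ decrease from one to zero. The Gaussian sequence $z_k^{(a)}-\theta_ag_k$ is uncorrelated with $g_k$, and hence independent of it. Let $g'$ be a copy of $g_k$ independent of $g$, and put $X_a=z_k^{(a)}-\theta_a(g_k-g')$. Then $X$ has the law of $z_k$ and is independent of $g_k$. Read in the direction of decreasing $a$, it is a martingale that starts at zero.

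For $x>0$, let $J(x)$ be the largest number of increments of $X$ of modulus at least $x$ over nonoverlapping intervals. Stop the martingale each time it has moved by at least $x/2$ since the previous stop. Each increment counted by $J(x)$ contains a new stop. The increments between stops are orthogonal, so $x^2\,\E J(x)\le4\E|g_k|^2$.

Now take $x=\delta|g_k|/2$ and write
\[
r_k^{(t)}=X_{a(t)}+\bigl(\theta_{a(t)}(g_k-g')+y_k^{(t)}\bigr).
\]
On each of the $2N(k)$ increments in the proof of Lemma~\ref{lem:jumps}, one of these two terms moves by at least $x$. Therefore
\[
\tfrac12\delta^2|g_k|^2N(k)\le x^2J(x)+2|g_k-g'|^2+2\cV(y_k)^2 .
\]
We take expectations, using the independence of $x$ and $X$, and sum over $k$. By Lemma~\ref{lem:transfer}, the right-hand side contributes at most $(4+4+162)\,\E\norm g^2$.
\end{proof}

\subsection{Examples}
\subsubsection{Legendre bases}
Consider the unnormalized tensor product Legendre basis used in \cite{wanggu}, with degree less than $M$ in each variable. It has $n=M^d$ and $\kappa=(2M-1)^d$. For fixed $d$ and $\delta$, Theorem~\ref{thm:upper} and \eqref{eq:m} give $\Nbar=O((\log\log n)^2)$ for all targets.

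\subsubsection{ReLU bases}
Let $d=1$ and $\Lambda=2\pi\Z$, and take
\begin{equation}\label{eq:relu}
\phi_s(x)=n^{-1/2}\max\{x-x_s,0\},\qquad x_s=(s-1)/n,\qquad s=1,\dots,n .
\end{equation}
The condition number of this basis has order $n^4$ \cite{hong}. Its relapse count is nevertheless bounded.

\begin{corollary}\label{cor:relu}
There is an absolute constant $C$ such that the basis \eqref{eq:relu} satisfies $\Nbar\le C\delta^{-2}$ for every $n$ and every target.
\end{corollary}

\begin{proof}
Put $K_a=2^{a/4}$ and $\tau(k)=\lfloor4\log_2(1+|k|)\rfloor$, and let $C$ denote absolute constants. By Theorem~\ref{thm:width}, it suffices to prove
\begin{equation}\label{eq:offdiag}
\norm{F_b\Delta_a}\le C2^{-|a-b|/16},\qquad a,b\ge0 .
\end{equation}
We have $1/20\le\ip{\cS1}{1}\le\lambda_1\le\operatorname{tr}\cS\le1/3$. The space $V$ consists of the continuous piecewise linear functions on the mesh that vanish at $0$. If $v=\sum_sc_s\phi_s$ has slope $d_s$ on the $s$th mesh interval and $d_0=0$, then
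\[
c_s=n^{1/2}(d_s-d_{s-1}),\qquad\norm c^2=\sum_j\lambda_j^{-1}|\ip{v}{q_j}|^2 .
\]
The sum of the squared moduli of the nodal values of $v$ is at most $Cn\norm v^2$, so $\norm c\le Cn^2\norm v$. In particular, $K_a\le Cn$ whenever $\Delta_a\ne0$.

Suppose that $b>a$. Summation by parts gives
\[
\norm{v'}^2=d_n\overline{v(1)}-n^{-1/2}\sum_sc_s\overline{v(x_s)} .
\]
The last term is at most $C\norm c\norm v$ in modulus. Integration and telescoping give $|v(1)|^2\le2\norm v\norm{v'}$ and $|d_n|^2\le2\norm c\norm{v'}$. Hence $\norm{v'}^2\le C\norm c\norm v$. A unit vector $v$ in the range of $\Delta_a$ has $\norm c\le CK_a^2$, and thus $\norm{v'}\le CK_a$ and $|v(1)|^2\le CK_a$. Since $\ii kv_k=(v')_k-v(1)$ and $|k|\ge K_b/2$ when $\tau(k)=b$, we get $\norm{F_bv}\le C(K_a/K_b)^{1/2}$.

Suppose that $b<a$ and $\Delta_a\ne0$. Let $u$ be a unit vector in the range of $F_b$. Its frequencies satisfy $|k|\le2K_b$, so $\norm u_\infty\le CK_b^{1/2}$. Fix a smooth function $\theta$ that vanishes near $0$ and equals one on $[1,\infty)$. With $K=(K_aK_b)^{1/2}$, the function $\tilde u(x)=\theta(Kx)u(x)$ satisfies
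\[
\norm{u-\tilde u}\le C(K_b/K)^{1/2},\qquad\norm{\tilde u''}\le CK^2 .
\]
Let $v\in V$ be its nodal interpolant, so that $\norm{\tilde u-v}\le n^{-2}\norm{\tilde u''}$. Each $d_s-d_{s-1}$ is the integral of $\tilde u''$ against the hat function at $x_s$, which gives $\norm c\le2\norm{\tilde u''}$. Since $\norm{\Delta_av}\le K_a^{-2}\norm c$ and $K_a\le Cn$, we conclude that
\[
\norm{\Delta_au}\le C(K_b/K)^{1/2}+C(K/K_a)^2\le C(K_b/K_a)^{1/4}.
\]
The case $a=b$ is trivial, so \eqref{eq:offdiag} holds.
\end{proof}

\section{Classes with the maximal number of relapses}\label{sec:lower}
Section~\ref{sec:upper} shows that many relapses require mixing across many scales. In this section, we construct such mixing for an arbitrary Gram spectrum. Define
\begin{equation}\label{eq:Nm}
N_m=\Bigl\lceil\frac{2}{\pi^2\delta^2}\bigl(\log m-12\sqrt{\log m}\bigr)^2\Bigr\rceil .
\end{equation}
In Sections~\ref{sec:tails} and~\ref{sec:spectra}, implied constants and the meaning of ``sufficiently large'' depend only on $\eps$ and $\eps'$.

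\subsection{Orthogonal systems with prescribed tails}\label{sec:tails}
Let $K$ be a finite set, and let $\E$ denote the average over $K$. For real functions $Z(0),\dots,Z(M)$ on $K$, define the seminorm $[Z]$ by
\begin{equation}\label{eq:seminorm}
[Z]^2=\sup\Bigl\{\E\Bigl|\sum_{p=1}^Mu_p\bigl(Z(p)-Z(p-1)\bigr)\Bigr|^2:\ u\in\R^M,\ \frac1M\sum_{p=1}^Mu_p^2\le1\Bigr\}.
\end{equation}
The next lemma is a form of Schur's classical extension of a Bessel system to an orthogonal one \cite{kashin}. We need the added coordinates to cancel in the full sum, so that they do not appear in the target.

\begin{lemma}\label{lem:realize}
Suppose that $Z(0)=Z(M)=0$, $\E Z(p)=0$ for all $p$, and $[Z]\le1$. Then there are nonzero orthogonal vectors $v_1,\dots,v_M\in\R^K\oplus\R^M$ such that $\sum_pv_p=(\mathbf 1,0)$ and
\[
\sum_{a>p}v_a=1-\frac pM+Z(p)\quad\text{on }K,\qquad 0\le p\le M .
\]
\end{lemma}

\begin{proof}
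Put $X_p=1/M-Z(p)+Z(p-1)\in\R^K$. These vectors have the required tails. If $u\in\R^M$ has mean $\bar u$, then
\[
\sum_pu_pX_p=\bar u-\sum_p(u_p-\bar u)\bigl(Z(p)-Z(p-1)\bigr).
\]
The last sum has average zero on $K$. Hence
\[
\E\Bigl|\sum_pu_pX_p\Bigr|^2\le\bar u^2+\frac1M\sum_p(u_p-\bar u)^2=\frac1M\sum_pu_p^2,
\]
with equality for constant $u$. Thus the matrix $\Sigma=(|K|/M)I-(X_p\cdot X_{p'})_{p,p'}$ is positive semidefinite and annihilates constant vectors. Let $v_p$ consist of $X_p$ followed by the $p$th column of $\Sigma^{1/2}$. The Gram matrix of these vectors is $(|K|/M)I$, and their sum is $(\mathbf 1,0)$.
\end{proof}

We build $Z$ from logarithmic peaks, the device behind Menshov's example \cite{menshov,kashin}. Peaks of alternating sign give the sharp constant if they oscillate about the midpoint of $\eps$ and $\eps'$. The mean tail $1-p/M$, however, sweeps through all of $[0,1]$. We therefore first hold each coordinate at the midpoint by one wide peak of negligible seminorm, and place the narrow peaks on top of it.

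\begin{proposition}\label{prop:system}
Let $m$ be sufficiently large, $L=\log m$, and $N=N_m$. There are integers $M\le J\le m/L^2$, a nonempty set $K\subset\{1,\dots,J\}$, and nonzero orthogonal vectors $v_1,\dots,v_M\in\R^J$ with $\sum_pv_p=\mathbf 1_K$ and the following property. For every $\iota\in K$, there are indices $1\le p_1<\dots<p_{2N}<M$ such that
\begin{equation}\label{eq:oscillate}
\Bigl|\sum_{a>p_i}v_a(\iota)\Bigr|\le\eps-\frac1{2L}\quad(i\text{ odd}),
\qquad
\sum_{a>p_i}v_a(\iota)\ge\eps'+\frac1{2L}\quad(i\text{ even}).
\end{equation}
\end{proposition}

\begin{proof}
Set $D=\lceil\ee^{\sqrt L}\rceil$, $l=\lfloor m/D^7\rfloor$, and $M=D^5l$. Then $M\le m/D^2$ and $\log M=L-2\sqrt L+O(1)$. Note that $N=O(L^2)$, while $D$ grows faster than every power of $L$.

\emph{Step 1: peaks.} For integers $1\le A<B<M/2$, define the $M$-periodic function
\[
\sigma_{A,B}(p)=\frac1{H_{A,B}}\sum_{A<j\le B}\frac{\cos(2\pi jp/M)}{j},\qquad H_{A,B}=\sum_{A<j\le B}\frac1j .
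\]
Let $|p|_M$ be the distance from $p$ to $M\Z$. If $H_{A,B}\ge1$, then the inequality $1-\cos x\le|x|$, Abel summation, and Parseval's identity give, in this order,
\begin{equation}\label{eq:peak}
|1-\sigma_{A,B}(p)|\le\frac{2\pi B|p|_M}{M},\qquad
|\sigma_{A,B}(p)|\le\frac{M}{A|p|_M},\qquad
\frac1M\sum_{p=1}^M\sigma_{A,B}(p)^2\le\frac1A .
\end{equation}
We use the wide peak $\sigma_1=\sigma_{D^2,D^3}$ and the narrow peak $\sigma_2=\sigma_{D^6,\lfloor M/3\rfloor}$. Their normalizing sums are
\begin{equation}\label{eq:H}
H_1=\sqrt L+O(1),\qquad H_2=L-8\sqrt L+O(1).
\end{equation}

\emph{Step 2: positions.} Choose $\zeta_1,\dots,\zeta_{2N}$ independently, with $\zeta_i$ uniform among the integers in $[2il,(2i+1)l)$. Then $\zeta_{i+1}-\zeta_i>l=M/D^5$ and $0<\zeta_i\le M/D^4$. For $D^6<j\le M/3$, summing a geometric series shows that the expectation of $\ee^{2\pi\ii j\zeta_i/M}$ has modulus at most $M/(2jl)\le1/(2D)$. By independence, the random variable
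\[
\Bigl|\sum_{i=1}^{2N}(-1)^i\ee^{2\pi\ii j\zeta_i/M}\Bigr|^2\in[0,4N^2]
\]
has expectation at most $2N+(N/D)^2\le2N+1$. By Hoeffding's inequality \cite{hoeffding}, the average of $D$ independent copies exceeds $2N+2$ with probability at most $\exp(-D/(8N^4))<1/M$. A union bound over $j$ lets us fix $D$ configurations $\zeta^1,\dots,\zeta^D$ such that
\begin{equation}\label{eq:flat}
\frac1D\sum_{\nu=1}^D\Bigl|\sum_{i=1}^{2N}(-1)^i\ee^{2\pi\ii j\zeta_i^\nu/M}\Bigr|^2\le2N+2,\qquad D^6<|j|\le M/3 .
\end{equation}

\emph{Step 3: the sequence $Z$.} Let $K$ be the set of integer pairs $(\xi,\nu)$ with $M/D<\xi\le M-2M/D$ and $1\le\nu\le D$. Put $c=(\eps+\eps')/2$ and $\gamma=\delta/2+1/L$, and define on $K$
\begin{align*}
Y(p)&=\Bigl(c-1+\frac\xi M\Bigr)\sigma_1(p-\xi)+\gamma\sum_{i=1}^{2N}(-1)^i\sigma_2(p-\xi-\zeta_i^\nu),\\
Z(p)&=Y(p)-Y(0)-\E\bigl(Y(p)-Y(0)\bigr).
\end{align*}
By periodicity, $Z(0)=Z(M)=0$. Also $\E Z(p)=0$, and $[Z]\le[Y]$ because centering does not increase second moments.

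To estimate $[Y]$, first let $\xi$ range over all of $\{1,\dots,M\}$. Consider a real sequence of the form $\sum_{|j|<M/2}\psi_j(\nu)\ee^{2\pi\ii j(p-\xi)/M}$. For $u$ as in \eqref{eq:seminorm}, put $\hat u_j=M^{-1}\sum_pu_p\ee^{2\pi\ii jp/M}$, so that $\sum_{|j|<M/2}|\hat u_j|^2\le1$. By orthogonality in $\xi$, the average in \eqref{eq:seminorm} equals
\[
\sum_{|j|<M/2}M^2|1-\ee^{-2\pi\ii j/M}|^2|\hat u_j|^2\,\frac1D\sum_\nu|\psi_j(\nu)|^2
\le\max_j\,(2\pi j)^2\,\frac1D\sum_\nu|\psi_j(\nu)|^2 .
\]
The nonzero Fourier coefficients of $\sigma_{A,B}$ are $1/(2|j|H_{A,B})$. Since $|c-1+\xi/M|\le1$, the first term of $Y$ therefore has seminorm at most $\pi/H_1$. By \eqref{eq:flat}, the second has seminorm at most $\pi\gamma\sqrt{2N+2}/H_2$. Restricting $\xi$ to its actual range multiplies averages of nonnegative functions by at most $(1-3/D)^{-1}$. By \eqref{eq:Nm}, we have $\pi\gamma\sqrt{2N+2}=L-12\sqrt L+O(1)$. With \eqref{eq:H}, this gives
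\[
[Z]\le\Bigl(1-\frac3D\Bigr)^{-1/2}\Bigl(\frac{\pi}{H_1}+\frac{\pi\gamma\sqrt{2N+2}}{H_2}\Bigr)=1-\frac{4-\pi}{\sqrt L}+O\Bigl(\frac1L\Bigr)<1 .
\]
Lemma~\ref{lem:realize} now provides $v_1,\dots,v_M$ in a space of dimension $J=|K|+M\le2m/D\le m/L^2$. We number its coordinates $1,\dots,J$.

\emph{Step 4: the tails.} Fix $\iota=(\xi,\nu)\in K$, and let $p_i=\xi+\zeta_i^\nu$. The numbers $\xi$ and $p_i$ lie between $M/D$ and $M-M/D$. The second estimate in \eqref{eq:peak} gives $Y(0)=O(N/D)$, and the third gives $\E|Y(p)|=O(N/D)$ uniformly in $p$. The first two estimates also give $\sigma_1(\zeta_i^\nu)=1+O(1/D)$ and $\sigma_2(\zeta_i^\nu-\zeta_{i'}^\nu)=O(1/D)$ for $i'\ne i$. Since $\sigma_2(0)=1$ and $p_i/M=\xi/M+O(D^{-4})$, we obtain
\[
\sum_{a>p_i}v_a(\iota)=1-\frac{p_i}M+Z(p_i)=c+(-1)^i\gamma+O(N/D).
\]
Here $c-\gamma=\eps-1/L$, $c+\gamma=\eps'+1/L$, and $N/D=o(1/L)$. This proves \eqref{eq:oscillate}.
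\end{proof}

In this system, $\sum_p\norm{v_p}^2=|K|$. The tails end at zero, so they have square variation at least $\delta\sqrt{2N_m}$ at each point of $K$. The best constant in \eqref{eq:rm} therefore lies between $\frac2\pi(\log m-12\sqrt{\log m})$ and $\frac2\pi(\log m+3)$ for large $m$.

\subsection{Prescribed Gram spectra}\label{sec:spectra}
We now rotate a basis of scaled Fourier modes so that gradient descent follows the tails of Proposition~\ref{prop:system}. The parameter $Q$ spreads the rotation over many modes. The choice $Q=1$ and $m_0=m$ is available for every spectrum.

\begin{theorem}\label{thm:lower}
Let $\lambda_1\ge\dots\ge\lambda_n>0$, let $k_1,\dots,k_n\in\Lambda$ be distinct, and put $\phi_s^0=\sqrt{\lambda_s}\,\chi_{k_s}$. Suppose that at least $m_0$ scales each contain at least $Q\ge1$ of the $\lambda_s$, where $m_0$ is sufficiently large. Then there is a basis $\phi_1,\dots,\phi_n$, with the same span and the same Gram matrix as $\phi_1^0,\dots,\phi_n^0$, for which the following statements hold.
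\begin{enumerate}
\item[(a)] There is a nonempty set $\mathcal K\subset\{k_1,\dots,k_n\}$ such that, for the target $f=\sum_{k\in\mathcal K}\chi_k$ and every $0<\eta\le1/\lambda_1$,
\[
N(k)\ge N_{m_0}\qquad\text{for all }k\in\mathcal K .
\]
\item[(b)] For every $s$, we have $\norm{\phi_s-\phi_s^0}\le2Q^{-1/2}\norm{\phi_s^0}$, $\ell_{k_s}=1$, and $\varpi_s(k_s)\ge1-4/Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:system} with $m_0$ in place of $m$. Since $J\le m_0/(\log m_0)^2$, we can select scales $a_1<\dots<a_J$ among the given ones with $a_{i+1}-a_i\ge2\log_2m_0+1$. For each $i$, let $B_i$ be a set of $Q$ frequencies $k_s$ for which $\lambda_s$ has scale $a_i$. Define
\[
\Phi x=\sum_{i=1}^Jx_i\sum_{k\in B_i}\chi_k,\qquad x\in\C^J,
\]
and let $\Pi$ be the orthogonal projection onto the range of $\Phi$. Choose a real orthogonal $J\times J$ matrix $O$ whose $p$th column is $v_p/\norm{v_p}$ for $p\le M$. Define a unitary operator $U$ by $U\Phi x=\Phi Ox$ and by $U=I$ on the kernel of $\Pi$. Set $\phi_s=U\phi_s^0$. This preserves the span and the Gram matrix. The eigenfunctions are $q_s=U\chi_{k_s}$, and $\cS=U\cS_0U^*$, where $\cS_0$ is the training operator of the original basis.

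(a) Let $\mathcal K=\bigcup_{\iota\in K}B_\iota$. Then $f=\Phi\mathbf 1_K\in V$, so $g=f$, and $\norm f^2\le Qm_0$. Since $\mathbf 1_K=\sum_pv_p$, the function $U^*f$ has Fourier coefficient $\norm{v_p}\le\sqrt{m_0}$ on $B_p$ for $p\le M$, and no other nonzero coefficients.

For $1\le p<M$, put $\mu_p=2^{-a_p-1}\lambda_1$ and $t_p=\lceil m_0/(\eta\mu_p)\rceil$. These times increase strictly, and $m_0\le\eta\mu_pt_p\le2m_0$. The eigenvalues attached to $B_1,\dots,B_p$ exceed $\mu_p$, and those attached to later blocks are at most $\mu_p/m_0^2$. Hence $(1-\eta\lambda_s)^{t_p}\le\ee^{-m_0}\le2/m_0$ on the first $p$ blocks, and $(1-\eta\lambda_s)^{t_p}\ge1-2/m_0$ on the later ones. It follows that
\[
r^{(t_p)}=U(I-\eta\cS_0)^{t_p}U^*f=\Phi\sum_{a>p}v_a+Ue,\qquad |e_k|\le\frac{2}{m_0}|(U^*f)_k| .
\]
In particular, $|e_k|\le2m_0^{-1/2}$ and $\norm e\le2(Q/m_0)^{1/2}$. The function $(U-I)e$ lies in the range of $\Phi$ and has norm at most $2\norm e$. Its coefficients are constant on blocks of size $Q$, so each has modulus at most $4m_0^{-1/2}$. Thus
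\[
|(Ue)_k|\le6m_0^{-1/2}<\frac1{2\log m_0},\qquad k\in\Lambda .
\]
Let $k\in B_\iota$ with $\iota\in K$. Since $g_k=1$, \eqref{eq:oscillate} shows that $R_k(t_{p_i})\le\eps$ for odd $i$ and $R_k(t_{p_i})\ge\eps'$ for even $i$. This proves (a).

(b) We have $U-I=\Pi(U-I)\Pi$ and $\norm{\Pi\chi_k}\le Q^{-1/2}$. Hence $\norm{q_s-\chi_{k_s}}\le2Q^{-1/2}$ and $|(q_s)_{k_s}-1|\le2/Q$. Since $\chi_{k_s}\in V$, its capacity is one, and the three claims follow.
\end{proof}

Combining the two bounds gives the law announced in \eqref{eq:law}.

\begin{corollary}\label{cor:law}
Fix a Gram spectrum that occupies $m$ scales, with $m$ sufficiently large, and a step size $0<\eta\le1/\lambda_1$. The supremum of $\Nbar$ over all bases with this spectrum and all targets satisfies
\[
\frac{2\bigl(\log m-12\sqrt{\log m}\bigr)^2}{\pi^2\delta^2}\le\sup\Nbar\le\frac{2(\log m+18)^2}{\pi^2\delta^2}.
\]
The suprema over all bases of dimension $n$, of condition number at most $\kappa$, and of mixing width at most $w$ are asymptotic, respectively, to
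\[
\frac{2(\log n)^2}{\pi^2\delta^2},\qquad\frac{2(\log\log\kappa)^2}{\pi^2\delta^2},\qquad\frac{2(\log w)^2}{\pi^2\delta^2}.
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with $Q=1$ and $m_0=m$. The upper bounds in the second follow from \eqref{eq:m} and Theorems~\ref{thm:upper} and~\ref{thm:width}. For the lower bounds, take $\lambda_j=2^{1-j}$, $1\le j\le n$. This spectrum has $m=n$ and condition number $2^{n-1}$, and its bases have mixing width at most $n$ when $n\ge3$.
\end{proof}

\subsection{Example: weighted Fourier bases}
Fix $d$ and $p>0$. Let $k_1,\dots,k_n$ be the points of $\Lambda$ in the ball $\norm k\le\varrho$, ordered by increasing norm, and let
\begin{equation}\label{eq:weighted}
\phi_s^0=(1+\norm{k_s})^{-p}\chi_{k_s}.
\end{equation}
This basis serves in \cite{wanggu} as a model of low-frequency priority. For every target, $R_{k_s}(t)=(1-\eta\lambda_s)^t$ whenever $g_{k_s}\ne0$, so no relapse occurs. The next result locates the size of perturbation at which the relapse count can become unbounded.

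\begin{corollary}\label{cor:fourier}
Consider bases $\phi_1,\dots,\phi_n$ with the same Gram matrix as \eqref{eq:weighted}.
\begin{enumerate}
\item[(a)] If $\norm{\phi_s-\phi_s^0}\le Cn^{-1/2}\norm{\phi_s^0}$ for all $s$, then $\Nbar\le(1+C)/(2\delta)$ for every target.
\item[(b)] Fix $0<\theta<1/2$. For all large $\varrho$, there is such a basis, with the same span as \eqref{eq:weighted} and with $\norm{\phi_s-\phi_s^0}\le n^{-1/2+\theta}\norm{\phi_s^0}$ for all $s$, and there is a nonzero target $f=\sum_{k\in\mathcal K}\chi_k$ in this span, such that
\[
\min_{k\in\mathcal K}N(k)=\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)\frac{(\log\log n)^2}{\delta^2},\qquad\varrho\to\infty .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The Gram matrix is diagonal, so we may take $q_s=\phi_s/\norm{\phi_s}$. Then $\sum_s\norm{q_s-\chi_{k_s}}^2\le C^2$. The matrix $B$ of Lemma~\ref{lem:jumps} thus differs from an isometry by a matrix of Hilbert--Schmidt norm at most $C$. Hence $\norm B\le1+C$, and \eqref{eq:jumps} applies.

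(b) Here $n\asymp\varrho^d$, and each scale corresponds to a shell on which $1+\norm k$ varies by the factor $2^{1/(2p)}$. There are $m_0\asymp\log n$ complete shells with radii between $\varrho^{1-\theta}$ and $\varrho$. Each contains at least a constant multiple of $n^{1-\theta}$ lattice points, which exceeds $Q=\lceil4n^{1-2\theta}\rceil$ for large $\varrho$. Theorem~\ref{thm:lower} gives the basis, the target, and the lower bound. The upper bound follows from Theorem~\ref{thm:upper}, since $m=O(\log n)$ and $\min_{k\in\mathcal K}N(k)\le\Nbar$.
\end{proof}

If the mode $\chi_{k_s}$ is trained alone in the basis of part (b), its relative error is $\sum_j\varpi_j(k_s)(1-\eta\lambda_j)^t$. By Theorem~\ref{thm:lower}(b), this differs from the unperturbed curve $(1-\eta\lambda_s)^t$ by at most $n^{-1+2\theta}$, uniformly in $s$ and $t$. Two bases can therefore have equal capacities, equal Gram matrices, and nearly equal single-frequency learning curves, while one has no relapses and the other has asymptotically the most that the spectrum allows.

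\section{Conclusion}\label{sec:conclusion}
We have counted how often gradient descent in a linear approximation class can learn and lose the frequencies of a target. To leading order, the worst case depends on the Gram spectrum only through the number $m$ of occupied dyadic scales, and it equals $2(\log m)^2/(\pi\delta)^2$. All frequencies of a target can reach this count in one run, although the loss decreases at every step.

Frequent relapses need both a basis that mixes many scales and a target adapted to it. The count stays bounded for ReLU bases with uniform knots and, in expectation, for Gaussian targets. The lower bound is asymptotic, and our construction needs condition numbers far beyond floating-point range. At moderate sizes, the additive constants in the upper bounds dominate, and we have not optimized them.

Two questions remain open here. The second-order term in Corollary~\ref{cor:law} is not determined. For the unnormalized Legendre basis we obtain only $\Nbar=O((\log\log n)^2)$, and we do not know whether the count is bounded independently of $n$.

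\end{document}
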